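\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\odds}{\operatorname{odds}}

\title{PSPACE-completeness of the mean waiting time\\ in ordered-entry queues with two-phase servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first-come first-served queue with unit-rate Poisson arrivals and nonidentical parallel servers, in which an arriving job takes the first idle server in a given order. For two-phase hyperexponential service times, the equilibrium probabilities of the states with all servers busy are known to be a linear combination of product forms. We prove that it is nevertheless PSPACE-complete to decide whether the mean waiting time is at least $2^n$ or at most $2^{-n}$. The servers, their order and $n$ (in unary) are the input. Rates are written in binary and may differ by exponential factors. The delay probability, and the loss probability of the system without waiting room, are PSPACE-hard to approximate within a factor $2^n$. With three phases, the results for the queue also hold under the fastest-server-first rule. With one phase, all three quantities can be computed in polynomial time.
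\end{abstract}

\section{Introduction}

Queues with $c$ heterogeneous parallel servers lead to Markov processes with one infinite dimension and $c$ finite ones. For servers with two exponential phases, Selen, Adan and van Leeuwaarden \cite{SAL} separated the variables in the equilibrium equations. With single arrivals they obtained
\begin{equation}\label{eq:PF}
p(n_0,n_1,\ldots,n_c)=\sum_{x\in\{-1,1\}^c}\alpha_x\,\beta_{0,x}^{n_0}\beta_{1,x}^{n_1}\cdots\beta_{c,x}^{n_c}
\end{equation}
for the states in which all servers are busy, $n_0$ jobs wait and server $i$ is in phase $n_i$. Each product form follows from its own scalar equation. The coefficients $\alpha_x$, however, solve an exponentially large system of boundary equations. Exponential size is also the obstacle for matrix-geometric methods \cite{Neuts} and for recent exact algorithms for loss systems with ranked servers \cite{Hua}.

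One would like to know whether this last step can be avoided. There might be explicit coefficients, as in the fluid model with identical sources \cite{AMS}, or at least an efficient approximation with a guaranteed error. We show that, under standard complexity assumptions, neither exists in general. A single queue with Poisson arrivals and two-phase servers can evaluate any quantified Boolean formula, and its mean waiting time reveals the answer.

Earlier hardness results use networks, control or elaborate transition rules. They include \#P-hardness for loss networks \cite{LMK}, EXP-completeness of optimal network control \cite{PT}, undecidability for multiclass queues under generalized priority policies \cite{Gam}, and PSPACE-hardness of testing convergence for Markov chains specified by a circuit \cite{BBM}. For a finite set of random jobs on parallel machines, the expected cost of list scheduling is \#P-hard \cite{MPUZ}. For the $M/G/c$ queue, two moments of the service time do not suffice to approximate the mean waiting time \cite{GHDZ}. In the present paper there is one station and one job class, no decisions are made, and the service time distributions are known exactly.

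\subsection{Motivating examples}

In all three examples jobs arrive at rate one. An arriving job takes the idle server of lowest index, a rule known as \emph{ordered entry} \cite{Palm,Cooper,SY}. If no server is idle, the job joins a first-come first-served queue.

\begin{example}[Exponential servers]\label{ex:one}
Server $i$ works at rate $\mu_i$. There are already $2^c$ states with an empty queue.
\end{example}

\begin{example}[Two-phase servers]\label{ex:two}
A service at server $i$ is exponential with rate $\gamma_i$ with probability $p_i\in(0,1)$, and exponential with rate $\mu_i$ otherwise. While jobs are waiting, a completion lowers $n_0$ by one and redraws the phase of one server. The model therefore belongs to the class of \cite{SAL} with upward jumps of size one, and \eqref{eq:PF} holds by \cite[Section~3]{SAL}.
\end{example}

\begin{example}[Fastest server first]\label{ex:three}
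Each service time is a mixture of at most three exponentials, and the servers are numbered by increasing mean service time. Ordered entry is then the fastest-server-first rule; see \cite{Armony}.
\end{example}

\subsection{Description of the results}

Let $W$ be the equilibrium waiting time and $\Pi_W=\P(W>0)$. Let $B$ be the loss probability when there is no waiting room. From a quantified Boolean formula $\Phi$ and an integer $n$ in unary, we construct in polynomial time a stable instance of Example~\ref{ex:two} with
\begin{equation}\label{eq:gap}
\E W\ge 2^n\quad\text{if $\Phi$ is true},\qquad \E W\le 2^{-n}\quad\text{if $\Phi$ is false}.
\end{equation}
We obtain multiplicative gaps of $2^n$ for $\Pi_W$ and $B$, and the same results for $\E W$ and $\Pi_W$ in Example~\ref{ex:three}. Deciding $\Phi$ is PSPACE-complete \cite{SM}. So no polynomial-time algorithm approximates these quantities within any constant factor, unless $\mathrm{P}=\mathrm{PSPACE}$. The same applies to simulation methods, unless $\mathrm{BPP}=\mathrm{PSPACE}$.

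The result also bears on \eqref{eq:PF} in a way that \#P-hardness would not. A sum of $2^c$ explicit terms may well be \#P-hard. We find that even the individual terms of the expansion of $\Pi_W$ cannot be computed in polynomial time, unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{PSPACE}$.

Two upper bounds show that the classification is sharp. Polynomial space suffices for all hyperexponential servers, and polynomial time suffices for Example~\ref{ex:one}. The entry rule matters too: if an idle server is chosen uniformly at random, then $B$ has an explicit formula in the mean service times \cite{Fak}.

These are worst-case results. In the hard instances the rates differ by exponential factors, and $\Pi_W$ and $B$ are exponentially small whether $\Phi$ is true or false.

\subsection{Structure of the paper}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:eq} solves the equilibrium equations when the servers have widely separated time scales. In Section~\ref{sec:circ} we make such servers evaluate circuits, and in Section~\ref{sec:qbf} quantifiers. Section~\ref{sec:hard} contains the hardness theorems and Section~\ref{sec:upper} the algorithms. Section~\ref{sec:concl} lists some open questions.

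\section{Modeling assumptions}\label{sec:model}

Jobs arrive according to a Poisson process of rate one. All service times are independent. Those at server $i$ are hyperexponential, that is, finite mixtures of exponentials, with mean $m_i$. An instance lists the rates and mixing probabilities of all servers as positive rationals in binary. We write $Q$ for the number of waiting jobs, so that $\E Q=\E W$ by Little's law.

\begin{assumption}
In systems with a waiting room, $\sum_i 1/m_i>1$.
\end{assumption}

The letter $C$ denotes a number that may change from line to line and satisfies $1\le C\le 2^{\mathrm{poly}}$. In this section and in Section~\ref{sec:upper}, poly is a fixed polynomial in the length of the instance.

\begin{lemma}\label{lem:erg}
The queue is ergodic. There is an $\alpha\ge1/C$ such that the following hold, also when the waiting room is limited to any number $J\ge1$ of places.
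\begin{enumerate}
\item[(i)] In equilibrium, $\E e^{2\alpha Q}\le C$.
\item[(ii)] From any initial state, the expected integral of $e^{\alpha Q(t)}$ until the system is empty is at most $Ce^{\alpha Q(0)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_i$ be the mean residual service time in the current phase of server $i$, with $t_i=0$ if it is idle. Put $V=Q+\sum_i t_i/m_i$. When $Q\ge1$, server $i$ contributes
\[
t_i^{-1}\bigl(-1+(m_i-t_i)/m_i\bigr)=-1/m_i
\]
to the drift of $V$. The total drift is then at most $1-\sum_i1/m_i\le-1/C$. All rates, all jumps of $V$, and $V-Q$ are bounded by $C$. Taylor's formula thus gives an $\alpha\ge 1/C$ with $\alpha(V-Q)\le1$ for which the generator $\mathcal G$ satisfies
\[
\mathcal G e^{aV}\le -e^{aV}/C+C\,1\{Q=0\},\qquad a\in\{\alpha,2\alpha\}.
\]
This implies ergodicity and (i). From each state with $Q=0$, all services end before the next arrival with probability at least $1/C$. Hence the expected time spent in $\{Q=0\}$ before the system empties is at most $C$. Dynkin's formula now gives (ii).
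\end{proof}

\section{Equilibrium equations with separated time scales}\label{sec:eq}

A \emph{cascade} consists of servers $1,\ldots,c$, a subset of them called \emph{markers}, integer \emph{exponents} $k_j$, and distinct \emph{ranks} $r_j\in\{0,\ldots,c-1\}$. We call $i$ \emph{slower} than $j$ if $r_i>r_j$. Given $\de,\ep,\eta\in(0,1)$, a cascade defines servers as in Example~\ref{ex:two} by
\begin{equation}\label{eq:par}
\mu_j=\begin{cases}\de^{-2}&\text{if $j$ is a marker},\\ 1&\text{otherwise},\end{cases}
\qquad \gamma_j=\eta\,\ep^{r_j},\qquad p_j=\gamma_j\de^{k_j}.
\end{equation}

\begin{assumption}\label{as:de}
With $\Gamma:=3(c+1)^c$, we have $\de\le(2\Gamma)^{-c-1}$. Also, $\eta$ is so small that all $p_j\le1/2$.
\end{assumption}

From here through Section~\ref{sec:hard}, the polynomial in the bound on $C$ is in $c$, $\max_j|k_j|$ and $\log(1/\de)$. In particular, $C$ does not depend on $\ep$ or $\eta$.

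Consider the loss system. A server is \emph{stuck} if it is in its phase of rate $\gamma_j$, and \emph{active} otherwise. Put $b_j=1$ if $j$ is stuck and $b_j=0$ if it is active. A stuck server passes every job on, whereas an active server thins the overflow stream. We first quantify this thinning.

For $b\in\{0,1\}^c$, the \emph{frozen system} is the ordered-entry loss system formed by the active servers, with exponential service times of rates $\mu_j$. Let $\psi_b$ be its equilibrium distribution. For $j\le c$, let $f_j(b)$ be the probability that $j$ is the first idle server of the frozen system, computed with $b_j$ set to $0$. It depends on $b_1,\ldots,b_{j-1}$ only. Let $f_{c+1}(b)$ be the probability that no server is idle.

The \emph{depth} $d_j(b)$ is the number of active servers before $j$, counted from the first active marker onward and including that marker. It is zero if no active marker precedes $j$.

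\begin{lemma}\label{lem:flow}
For $1\le j\le c+1$ we have $\Gamma^{-1}\de^{2d_j(b)}\le f_j(b)\le\Gamma\de^{2d_j(b)}$.
\end{lemma}

\begin{proof}
Let $s_i$ be the state in which exactly the first $i$ active servers are busy. All rates are at least one, so $\psi_b(s_0)\ge 1/e$. State $s_i$ is entered from $s_{i-1}$ at rate one. It is left at rate at most $c+1$ if its busy servers include no marker, and at most $(c+1)\de^{-2}$ otherwise. Multiplying the resulting inequalities gives the lower bound.

For the upper bound we may assume $d_j\ge1$. Let $X$ be the number of busy servers strictly between the first active marker and $j$ in the frozen system. Put $v_k=\P(X\ge k)$ and $u_k=\P(X\ge k,\text{ this marker is busy})$. Since $X$ increases only while the marker is busy, balancing the crossings of each level gives $v_{k}\le u_{k-1}$. Balancing the flow into and out of the event that defines $u_k$ gives $\de^{-2}u_0\le1$ and
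\[
\de^{-2}u_k\le v_k+u_{k-1}\le2u_{k-1},\qquad k\ge1.
\]
Hence $f_j\le u_{d_j-1}\le2^c\de^{2d_j}$.
\end{proof}

When $\eta$ is small, $b_j$ moves from $0$ to $1$ at rate about $\gamma_j\de^{k_j}f_j(b)$, and back at rate $\gamma_j$. When $\ep$ is small too, $b_j$ sees the slower bits as constant and the faster bits as averaged. This suggests the law $\bP$ under which the bits are drawn from slowest to fastest, with
\begin{equation}\label{eq:odds}
\odds(b_j\mid\text{slower bits})=\de^{k_j}\,\bE[f_j(b)\mid\text{slower bits}].
\end{equation}
Here the odds of a bit are the probability of $1$ divided by the probability of $0$.

Formally, $\bP(b)=\prod_jP_j(b_j\mid b_{S_j})$, where $S_j=\{i<j:r_i>r_j\}$. The kernels $P_j$ are defined by induction on $j$. The expectation in \eqref{eq:odds} is taken over the bits $i<j$ outside $S_j$, using their kernels, and so it depends on $b_{S_j}$ only. Note that appending servers to a cascade does not change the law of the earlier bits.

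The next lemma is a quantitative form of the classical aggregation of nearly decomposable chains \cite{Courtois}. We allow an approximate solution of the equilibrium equations, in order to add a waiting room later. Let $L$ be the generator of the loss system \eqref{eq:par}. Its states are pairs $(b,\omega)$, where $\omega$ is the set of busy active servers. All norms are $\ell^1$ norms.

\begin{lemma}\label{lem:avg}
Suppose that a probability vector $\nu$ satisfies
\begin{equation}\label{eq:approx}
\|\nu L\|\le\zeta,\qquad \sum_b\Bigl|\sum_\omega(\nu L)(b,\omega)\Bigr|\le\eta\zeta .
\end{equation}
Then $\sum_{b,\omega}|\nu(b,\omega)-\bP(b)\psi_b(\omega)|\le C\chi$, where $\chi=\ep+(\eta+\zeta)\ep^{-c}$.
\end{lemma}

\begin{proof}
Let $L^b$ generate the frozen system and let $\bar\nu$ be the law of $b$ under $\nu$. The matrix $L$ is within $C\eta$ of the block diagonal matrix with blocks $L^b$. So $v=\nu(b,\cdot)-\bar\nu(b)\psi_b$ satisfies $\|vL^b\|\le\zeta+C\eta$. From any state, the frozen system is empty at time one with probability at least $3^{-c-1}$. As $v$ has sum zero, it follows that
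\[
3^{-c-1}\|v\|\le\|v-ve^{L^b}\|\le\|vL^b\|.
\]
Thus $\|v\|\le C(\eta+\zeta)$, and it remains to compare $\bar\nu$ with $\bP$.

Let $L_j$ be the generator that moves $b_j$ from $0$ to $1$ at rate $\de^{k_j}f_j(b)$ and back at rate one. Insert the bound on $v$ in the second part of \eqref{eq:approx} and divide by $\eta$. This gives
\begin{equation}\label{eq:slow}
\Bigl\|\sum_j\ep^{r_j}\bar\nu L_j\Bigr\|\le C(\eta+\zeta).
\end{equation}
Let $\nu_r$ be the law that draws the bits of rank at least $r$ from $\bar\nu$ and the others from their kernels. Then $\nu_0=\bar\nu$ and $\nu_c=\bP$. Put $\chi_r=\|\bar\nu-\nu_r\|$.

Let $j$ have rank $r$, and fix values $\sigma$ of all slower bits. Sum the entries of the vector in \eqref{eq:slow} over the event $\{\sigma,b_j=1\}$. Faster bits contribute zero, and slower bits contribute at most $C\ep^{r+1}$. Therefore
\[
\Bigl|\de^{k_j}\sum_{b\in\{\sigma,\,b_j=0\}}\bar\nu(b)f_j(b)-\bar\nu(\sigma,b_j=1)\Bigr|\le C\chi .
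\]
Replacing $\bar\nu$ by $\nu_r$ in the first term costs at most $C\chi_r$. That term then equals $\bar\nu(\sigma,b_j=0)$ times the odds \eqref{eq:odds}, because the kernels of the bits before $j$ do not involve $b_j$. Hence $\|\nu_r-\nu_{r+1}\|\le C(\chi+\chi_r)$. Starting from $\chi_0=0$, we get $\chi_c\le C\chi$ after $c$ steps.
\end{proof}

\section{Cascades that evaluate circuits}\label{sec:circ}

Up to the factor $\Gamma$, a server observes its predecessors through a single number, the depth. To transmit many bits we use time sharing. The markers switch quickly, and the first active marker selects which bit the depth currently encodes. Servers before that marker do not count toward the depth, so each marker starts a clean channel. We first describe the resulting programming language.

A \emph{program} acts on \emph{channels} $1,2,\ldots$, which are opened and dropped in this order. The \emph{head} is the lowest channel not yet dropped. There are four instructions.
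\begin{itemize}
\item \textsf{open} opens the next channel.
\item \textsf{load} creates a new bit, called a \emph{latch}, which is said to \emph{read} the head.
\item \textsf{store}$(g,t)$ gives the open channel $g$ the value $y_g=1$ if at least $t$ of the latches created since $g$ was opened equal $1$, and $y_g=0$ otherwise. Here $t$ lies between $0$ and the number of these latches.
\item \textsf{drop} drops the head.
\end{itemize}
Each channel is stored once, and this happens before it is read or dropped. A \emph{monotone circuit} is built from its inputs, the constant $1$, and binary AND and OR gates.

\begin{lemma}\label{lem:prog}
Let $F_i(z_1,\ldots,z_{i-1})$, $1\le i\le s+1$, be monotone circuits. One can construct in polynomial time a program with designated latches $z_1,\ldots,z_s$ and the following property. Give the $z_i$ arbitrary values, and let every other latch equal the channel that it reads. Then $z_i$ reads a channel of value $F_i(z)$, and the final head has value $F_{s+1}(z)$.
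\end{lemma}

\begin{proof}
View the open, undropped channels as a list, and let $g$ be the next channel to be opened. The sequence \textsf{open}, \textsf{store}$(g,0)$ appends the constant $1$. The sequence \textsf{open}, \textsf{load}, \textsf{store}$(g,1)$ appends a copy of the head, or appends $z_i$ if its latch is designated as $z_i$. Copying and then dropping the head rotates the list. If the list begins with $u,v$, then
\[
\textsf{open},\ \textsf{open},\ \textsf{load},\ \textsf{drop},\ \textsf{store}(g+1,1),\ \textsf{load},\ \textsf{load},\ \textsf{drop},\ \textsf{store}(g,t)
\]
removes $u,v$ and appends $1\{u+2v\ge t\},u$. For $t=2$ this exchanges $u$ and $v$, so any permutation of the list takes polynomially many instructions. For $t=1$ and $t=3$ it computes $u\vee v$ and $u\wedge v$. We can therefore evaluate the circuits gate by gate, copying each value before use.
\end{proof}

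We now turn a program of $N$ instructions into a cascade. Take an integer $w\ge1$ and set
\[
G=2Nw,\qquad D=2GN,\qquad \La=2D .
\]
Replace the instructions, in order, by the following servers.
\begin{itemize}
\item \textsf{open}: one marker of exponent $2(\La+G)$, followed by $\La$ \emph{spacers} of exponent $2\La$.
\item \textsf{load}: one server, whose bit is the latch. Its exponent is chosen later.
\item \textsf{store}: $w$ \emph{threshold servers}.
\item \textsf{drop}: $2G$ threshold servers.
\end{itemize}
At most $D$ servers are not spacers. From slow to fast, we rank first the designated latches, in any prescribed order, then the other latches, then the markers, and then all remaining servers. Within each of the last three groups, earlier servers are slower.

A threshold server has a \emph{threshold} $\tau$ and exponent $-2\tau-1$. All its predecessors are slower. By \eqref{eq:odds} and Lemma~\ref{lem:flow}, its odds at depth $d$ are
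\begin{equation}\label{eq:thr}
\text{at least }1\ \text{ if }d\le\tau,\qquad \text{at most }\Gamma\de^{2(d-\tau)-1}\le1\ \text{ if }d>\tau .
\end{equation}

It remains to choose the thresholds. Number the markers by their channels, and call the number of the first active marker the \emph{address}. Given the latches, the \emph{regular configuration} with address $a$ is the following. Marker $g$ and the threshold servers that store or drop channel $g$ are stuck for all $g<a$. The servers that store channel $a$ are stuck if $y_a=1$. All other servers, apart from the latches, are active.

Consider an instruction that is executed after $o'$ channels have been opened. If it drops channel $g$, its threshold is
\begin{equation}\label{eq:drop}
\tau=\La(o'-g)+D .
\end{equation}
If it is \textsf{store}$(g,t)$, its threshold is the depth of its first server in the regular configuration with address $g$, when exactly $t$ of the latches created since the opening of $g$ equal $1$. In that case
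\begin{equation}\label{eq:store}
\La(o'-g+1)\le\tau\le\La(o'-g+1)+D .
\end{equation}
For arbitrary latch values, that regular depth is at most $\tau$ if and only if $y_g=1$.

\begin{lemma}\label{lem:read}
Let $j$ be a latch, or let $j=c+1$. Suppose that the head $h$ at this point of the program has been stored. There is an explicit integer $e_j$, depending only on the program and $w$, such that
\[
\de^{e_j+2N+1}\,y_h\le\bE[f_j\mid\text{all latches}]\le\de^{e_j-1}(y_h+\de^w).
\]
The same bounds hold with $\de^{2d_j}$ in place of $f_j$.
\end{lemma}

\begin{proof}
Only servers before $j$ matter. Let $o$ be the number of markers among them, and define the address as $o+1$ if all these are stuck. Let $U\le Nw$ count the markers $h,\ldots,o$ and the servers before $j$ that store channels $g>h$. Put
\[
e=2\La o+2G(h-1),\qquad e_j=e+2U .
\]
Fix the latches. The \emph{weight} of a configuration of the other servers is its conditional probability times $\de^{2d_j}$. It is a product with one factor per server: the kernel of that server (omitted for a latch), times $\de^2$ if it counts toward $d_j$. Every factor is at most one.

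Take a configuration with address $a$. Each of the first $a-1$ markers contributes at most $\de^{2(\La+G)}$. Each spacer after marker $a$ contributes at most $\de^2$, whether stuck or active. Together these factors are at most
\begin{equation}\label{eq:base}
\de^{2\La o+2G(a-1)} .
\end{equation}
Call a server after marker $a$ a \emph{fault} if it is stuck but is active in the regular configuration, and it is neither a latch nor one of the servers that store channel $a$. We distinguish three cases.

\emph{There is a fault.} Consider the first one. If it is a marker or spacer, its kernel is at most $\de^{2\La}$. Otherwise it drops a channel $g\ge a$ or stores a channel $g>a$. Its depth is then at least $\La(o'-a+1)$, while its threshold is at most $\La(o'-a)+D$ by \eqref{eq:drop} and \eqref{eq:store}. By \eqref{eq:thr} its kernel is at most $\de^{2D-2}$. In each situation \eqref{eq:base} improves by a factor $\de^{2D-2}$. Since $2D-2\ge2Gh$, the weight is at most $\de^{e+2G}$.

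\emph{There is no fault and $a\ne h$.} If $a<h$, the $2G(h-a)$ servers that drop channels $a,\ldots,h-1$ are active and count toward $d_j$. In both cases $a<h$ and $a>h$, the weight is therefore at most
\[
\de^{2\La o+2G(a-1)+4G\max(h-a,0)}=\de^{e+2G|a-h|}\le\de^{e+2G}.
\]

\emph{There is no fault and $a=h$.} The $U$ servers counted above are active, so the weight is at most $\de^{e_j}$. Suppose that $y_h=0$. The absence of faults implies that each server storing $h$ has depth greater than its threshold. It contributes at most $\Gamma\de$ if stuck and at most $\de^2$ if active. The weight is then at most $\Gamma^w\de^{e_j+w}$.

As $2G\ge2U+w$, every weight is at most $\Gamma^c\de^{e_j}(y_h+\de^w)$. There are at most $2^c$ configurations. Lemma~\ref{lem:flow} and Assumption~\ref{as:de} give the upper bounds.

For the lower bounds, let $y_h=1$ and take the regular configuration with address $h$. Each of the first $h-1$ markers has depth zero, so its kernel is at least $\de^{2(\La+G)}/(2\Gamma)$. A threshold server belonging to a channel $g<h$ has depth at most $\La(o'-g)+D\le\tau$. Those that store $h$ also have depth at most $\tau$, and those that store $g>h$ have depth greater than $\tau$. By \eqref{eq:thr}, the kernels of all threshold servers are at least $1/2$. So are those of the spacers and the remaining markers. Finally, $d_j\le\La(o-h+1)+U+N$. The weight is thus at least $(2\Gamma)^{-c}\de^{e_j+2N}$, and Lemma~\ref{lem:flow} and Assumption~\ref{as:de} complete the proof.
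\end{proof}

We can now let a bit respond to the conditional probability of any monotone function of earlier bits.

\begin{theorem}\label{th:circ}
Let $F_1,\ldots,F_{s+1}$ be as in Lemma~\ref{lem:prog}. There is an integer $\Delta\ge6$, depending only on these circuits and polynomially bounded in their size, with the following property. Prescribe an ordering of $z_1,\ldots,z_s$ from slow to fast, and integers $w\ge1$ and $\ell_1,\ldots,\ell_s$ in unary. One can construct in polynomial time a cascade that has the $z_i$ among its bits, and an integer $e^*$, such that for every $\de$ satisfying Assumption~\ref{as:de},
\begin{align}
\de^{\ell_i}\,\bP(F_i=1\mid\cdot)&\le\odds(z_i\mid\cdot)\le\de^{\ell_i-\Delta}\bigl(\bP(F_i=1\mid\cdot)+\de^{w-\Delta}\bigr),\label{eq:z}\\
\de^{e^*}\,\bP(F_{s+1}=1)&\le\bE\,\de^{2d_{c+1}}\le\de^{e^*-\Delta}\bigl(\bP(F_{s+1}=1)+\de^{w-\Delta}\bigr).\label{eq:out}
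\end{align}
The conditioning in \eqref{eq:z} is on any values of the designated latches slower than $z_i$. All exponents and $e^*$ are polynomially bounded.
\end{theorem}

\begin{proof}
Use the program of Lemma~\ref{lem:prog}, with $\Delta=2N+4$ and $e^*=e_{c+1}+2N+2$. Give a latch at position $j$ the exponent $-e_j-2N-2$, increased by $\ell_i$ if it is $z_i$.

An undesignated latch is faster than all earlier latches. By Lemma~\ref{lem:read}, its odds are at least $\de^{-1}$ if it reads the value $1$, and at most $\de^{w-2N-3}$ if it reads $0$. Condition on $z$. The probability that some undesignated latch is below the value it reads is at most $N\de\le1/2$. The probability that some such latch is above that value is at most $N\de^{w-2N-3}$.

Channel values are increasing functions of the latches. Without errors of the first kind, every channel value is therefore at least its value in Lemma~\ref{lem:prog}. Without errors of the second kind, it is at most that value. At the position $j$ of $z_i$, Lemma~\ref{lem:read} now gives
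\[
\de^{e_j+2N+2}F_i(z)\le\bE[f_j\mid z]\le\de^{e_j-1}\bigl(F_i(z)+\de^{w-\Delta}\bigr).
\]
Taking the expectation given the slower bits and using \eqref{eq:odds} proves \eqref{eq:z}. The same argument at $j=c+1$ proves \eqref{eq:out}.
\end{proof}

\section{Quantified formulas}\label{sec:qbf}

Let $\Phi=\mathsf Q_1x_1\cdots\mathsf Q_vx_v\,\phi$, where each $\mathsf Q_i$ is $\exists$ or $\forall$ and $\phi$ is in conjunctive normal form. As usual for monotone circuits \cite{Gold}, we replace the literals $x_i$ and $\neg x_i$ by separate bits $x_i^1$ and $x_i^0$. Our circuits cannot force these two bits to be complementary. Instead we make each of them rarely equal to $1$, so that both equal $1$ much more rarely still. A slower latch can tell these two frequencies apart.

\begin{lemma}\label{lem:qbf}
From $\Phi$ one can construct in polynomial time a cascade and an integer $e^*$, with $e^*$ and all exponents polynomially bounded, such that under Assumption~\ref{as:de},
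\[
\bE\,\de^{2d_{c+1}}\ge\tfrac12\de^{e^*}\ \text{ if $\Phi$ is true},\qquad
\bE\,\de^{2d_{c+1}}\le2\de^{e^*+6}\ \text{ if $\Phi$ is false}.
\]
\end{lemma}

\begin{proof}
We apply Theorem~\ref{th:circ}. The first designated latches are the $x_i^t$, $t\in\{0,1\}$, each with the constant circuit $1$. Let $Y_{v+1}$ be $\phi$, written as a monotone function of these bits. For $i=v,\ldots,1$, add designated latches $u_i^0,u_i^1$, where $u_i^t$ has the circuit $x_i^t\wedge Y_{i+1}$. Put
\[
Y_i=u_i^0\vee u_i^1\ \text{ if }\mathsf Q_i=\exists,\qquad Y_i=u_i^0\wedge u_i^1\ \text{ if }\mathsf Q_i=\forall .
\]
The last circuit is $Y_1$. These circuits determine $\Delta$. Set $R=3\Delta(v+1)$ and $w=2R$. Take $\ell=R$ for the $x_i^t$ and $\ell=-R-2$ for the $u_i^t$. The order from slow to fast is
\[
u_1^0,u_1^1,x_1^0,x_1^1,\ u_2^0,u_2^1,x_2^0,x_2^1,\ \ldots,\ u_v^0,u_v^1,x_v^0,x_v^1 .
\]
By \eqref{eq:z}, whatever the slower bits are,
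\begin{equation}\label{eq:rail}
\tfrac12\de^R\le\bP(x_i^t=1\mid\cdot)\le2\de^{R-\Delta}\le\tfrac12 .
\end{equation}

Define $g_{v+1}=R-\Delta$ and $g_i=g_{i+1}-3\Delta$. We prove the following claim by downward induction on $i$. Condition on any values of the designated latches with subscript less than $i$, such that exactly one of $x_l^0,x_l^1$ equals $1$ for each $l<i$. These values assign $x_1,\ldots,x_{i-1}$. If the remaining quantified formula is true, then $Y_i=1$ with conditional probability at least $1/2$. If it is false, this probability is at most $\de^{g_i}$.

For $i=v+1$ the probability is $1$ or $0$. Let $i\le v$, fix $t$, and condition on all bits slower than $u_i^t$. Suppose that setting $x_i=t$ leaves a true formula. By \eqref{eq:rail} and induction, the event $\{x_i^t=1,\ x_i^{1-t}=0,\ Y_{i+1}=1\}$ has probability at least $\de^R/8$. By \eqref{eq:z}, the odds of $u_i^t$ are at least $\de^{-2}/8\ge3$.

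Suppose instead that setting $x_i=t$ leaves a false formula. Distinguishing the two values of $x_i^{1-t}$, we get
\[
\bP(x_i^t\wedge Y_{i+1}=1\mid\cdot)+\de^{w-\Delta}\le4\de^{2R-2\Delta}+2\de^{R-\Delta+g_{i+1}}+\de^{2R-\Delta}\le7\de^{R-\Delta+g_{i+1}} .
\]
The odds of $u_i^t$ are then at most $7\de^{g_{i+1}-2\Delta-2}\le\frac12\de^{g_i}$. A union bound over $t$ proves the claim for either quantifier.

Since $g_1=2\Delta$ and $\Delta\ge6$, the lemma follows from \eqref{eq:out}.
\end{proof}

Long waits require all servers to be stuck at once. We therefore widen the gap until it outweighs the rarity of that event.

\begin{lemma}\label{lem:amp}
From $\Phi$ one can construct in polynomial time a cascade and an integer $M$, with $M$ and all exponents polynomially bounded, such that under Assumption~\ref{as:de},
\[
\bP(\text{all servers are stuck})\ge\de^M\ \text{ if $\Phi$ is true},\qquad
\bE f_{c+1}\le\de^{M+1}\ \text{ if $\Phi$ is false}.
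\]
\end{lemma}

\begin{proof}
Let the cascade of Lemma~\ref{lem:qbf} have $c_0$ servers, and put $M=1+\sum_{j\le c_0}(|k_j|+2c_0+1)$. By \eqref{eq:odds} and Lemma~\ref{lem:flow}, these servers are all stuck with probability at least $\de^{M-1}$.

Append $M$ markers of exponent $-e^*-2$. Make them slower than the first $c_0$ servers, with earlier ones slower than later ones. Their bits are then independent of the first $c_0$ bits. The depth of a new marker is at least $d_{c_0+1}$, with equality if all earlier new markers are stuck.

If $\Phi$ is true and the earlier new markers are stuck, the next one has odds at least $\de^{-2}/(2\Gamma)\ge\de^{-1}$. So all new markers are stuck with probability at least $1-M\de\ge\de$.

If $\Phi$ is false, every new marker has odds at most $2\Gamma\de^4\le\de^2$. Moreover, $d_{c+1}$ is at least the number of active new markers. Summing over their $2^M$ configurations gives
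\[
\bE f_{c+1}\le\Gamma\,2^M\de^{2M}\le\de^{2M-1}\le\de^{M+1}.\qedhere
\]
\end{proof}

\section{Loss probabilities and waiting times}\label{sec:hard}

We return from the limit law $\bP$ to actual queueing systems. Given $\Phi$ and $n$, take the cascade of Lemma~\ref{lem:amp}. Choose $\de\le2^{-2n-12}$ satisfying Assumption~\ref{as:de}, and put $\theta=\de^M$.

Next choose $\ep$, and then $\xi\le\theta/32$, so small that the error in Lemma~\ref{lem:avg} is at most $\theta\de$ whenever $\eta\le\xi$ and $\zeta\le C\xi$. Here $C$ is the largest constant with which \eqref{eq:approx} is verified below. We also require $\xi\de^{k_j}\le1/2$ for all $j$. The numbers $\de,\ep,\xi$ can be taken to be powers of $1/2$ of polynomial bit length. For every $\nu$ satisfying \eqref{eq:approx} with such $\eta$ and $\zeta$, we obtain
\begin{equation}\label{eq:nu}
\nu(\text{all stuck})\ge\theta/2\ \text{ if $\Phi$ is true},\qquad
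\nu(\text{all busy})\le2\theta\de\ \text{ if $\Phi$ is false}.
\end{equation}

\begin{theorem}\label{th:loss}
Given $\Phi$ and $n$ in unary, one can construct in polynomial time an ordered-entry loss system with two-phase hyperexponential servers, and a rational $\kappa>0$, such that $B\ge\kappa$ if $\Phi$ is true and $B\le2^{-n}\kappa$ if $\Phi$ is false.
\end{theorem}

\begin{proof}
Take $\eta=\xi$ and $\kappa=\theta/2$. The equilibrium distribution satisfies \eqref{eq:approx} with $\zeta=0$. Since Poisson arrivals see time averages, \eqref{eq:nu} gives the result.
\end{proof}

The following is our main theorem.

\begin{theorem}\label{th:main}
Given $\Phi$ and $n$ in unary, one can construct in polynomial time a stable ordered-entry queue with two-phase hyperexponential servers, and a rational $\kappa>0$, such that
\begin{equation}\label{eq:main}
\begin{array}{lll}
\E W\ge2^n, & \Pi_W\ge\kappa & \text{if $\Phi$ is true},\\[2pt]
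\E W\le2^{-n}, & \Pi_W\le2^{-n}\kappa & \text{if $\Phi$ is false}.
\end{array}
\end{equation}
\end{theorem}

\begin{proof}
Put $\kappa=\xi\theta/8$, $T=2^{n+1}/\kappa$ and $\eta=1/(cT)\le\xi$. Add a waiting room and a server $c+1$. With probability $\xi/T$, a service at this server is exponential with mean $T$, and we then call it stuck. Otherwise the service is exponential with mean $\xi$. Since $m_{c+1}\le2\xi$, the queue is stable.

Let $\nu$ be the equilibrium law of the states of servers $1,\ldots,c$. Each job served by server $c+1$ found all these servers busy on arrival. By Little's law,
\begin{equation}\label{eq:little}
\P(Q>0)\le\Pi_W\le\P(c+1\text{ is busy})\le2\xi\,\nu(\text{all busy})\le2\xi .
\end{equation}
While $Q=0$, the first $c$ servers move according to $L$. While $Q>0$, their transition rates are at most $C$, and the rates that change $b$ are at most $C\eta$. The rates in $L$ obey the same bounds. The equilibrium equations thus give \eqref{eq:approx} with $\zeta=C\xi$, and \eqref{eq:nu} applies.

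Suppose that $\Phi$ is false. Then \eqref{eq:little} gives $\Pi_W\le4\xi\theta\de=32\kappa\de$. A delayed job that finds $Q$ others waiting starts service at the latest when server $c+1$ has completed its current service and $Q$ more. Hence $\E W\le T\Pi_W+2\xi\,\E Q$. As $\E Q=\E W<\infty$, we get
\[
\E W\le2T\Pi_W\le2^{n+7}\de\le2^{-n}.
\]

Suppose that $\Phi$ is true, and let $\cF$ be the event that all $c+1$ servers are stuck. On $\cF$ the total completion rate is at most $c\eta+1/T=2/T$. The event can be entered by an arrival that finds the first $c$ servers stuck and server $c+1$ idle. Balancing the flows gives
\[
\frac2T\,\P(\cF)\ge\frac\xi T\Bigl(\frac\theta2-2\xi\Bigr)\ge\frac{\xi\theta}{4T}.
\]
So $\Pi_W\ge\P(\cF)\ge\kappa$ and $\E W\ge\kappa T/2=2^n$.
\end{proof}

By \eqref{eq:PF}, the delay probability in Example~\ref{ex:two} equals $\sum_xA_x$, where
\[
A_x=\frac{\alpha_x}{1-\beta_{0,x}}\prod_{i=1}^c(1+\beta_{i,x}),\qquad x\in\{-1,1\}^c .
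\]

\begin{corollary}
If $A_x$ can be computed to within $2^{-n}$ from $x$ and the instance, in time polynomial in $n$ and the length of the instance, then $\mathrm{P}^{\#\mathrm{P}}=\mathrm{PSPACE}$.
\end{corollary}

\begin{proof}
Round each $A_x$ to a sufficient polynomial number of bits. The sum of the rounded terms is, after scaling, a difference of two \#P functions. It determines $\Pi_W$ accurately enough to decide $\Phi$ in Theorem~\ref{th:main}.
\end{proof}

The entry order used so far is unrelated to the mean service times. A third phase lets us align the two.

\begin{theorem}\label{th:fsf}
The conclusion of Theorem~\ref{th:main} also holds for queues whose servers are hyperexponential with at most three phases and have strictly increasing mean service times.
\end{theorem}

\begin{proof}
Start from the $c+1$ servers in the previous proof, again with $\eta=1/(cT)$, but now set
\[
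\kappa=q\xi\theta/48,\qquad T=3\cdot2^n/\kappa,\qquad T_0=cT/\xi,\qquad p'=q^2/T_0 .
\]
Here $q$ is a power of $1/2$ of polynomial bit length with $q\le(\xi^2\theta\de/C)^2$, for a sufficiently large $C$. No constant $C$ below depends on $\xi$, $q$ or $T$.

Let $H=2+\max_j\de^{k_j}$, which exceeds all mean service times. With probability $p'$, replace a service at server $j$ by a third phase of mean $jH/p'$. The new mean lies in $(jH,(j+1)H)$. Put a server $0$ in front. With probability $q/T_0$ it is stuck for an exponential time of mean $T_0$. Otherwise its service is exponential with mean $q^2$. Since $m_0\le2q$, the means increase and the queue is stable.

\emph{The third phases are rare.} A job that waits, or that uses a server other than $0$, found server $0$ busy. Such jobs arrive at rate at most $2q$. Let $\cT$ be the event that some server is in its third phase. Little's law gives $\P(\cT)\le Cq$. It also shows that server $0$ is stuck with probability between $q(1-2q)$ and $q$, and is in its other phase with probability at most $q^2$.

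The event $\{0\text{ stuck}\}\cap\cT$ is left at rate at least $1/(2T_0)$. The flow into it is at most $(q/T_0)(\P(\cT)+2q)+p'$, so its probability is at most $Cq^2$. With $\cE=\{0\text{ stuck}\}\setminus\cT$ and $\cE'=\{0\text{ busy}\}\setminus\cE$, we conclude that
\[
q/2\le\P(\cE)\le q,\qquad \P(\cE')\le Cq^2 .
\]

\emph{The cascade works on $\cE$.} Let $\nu$ be the law of servers $1,\ldots,c$ given $\cE$. Server $c+1$ is in one of its two original phases with probability at most $2\xi\cdot2q$. Hence $\P(Q>0\mid\cE)\le8\xi$. The flows into and out of $\cE$ are equal, and at most $\P(\cE)/T_0+p'\le2q\eta\xi$. On $\cE\cap\{Q=0\}$, the rates of servers $1,\ldots,c$ differ from those of $L$ by at most $p'\le\eta\xi$. The equilibrium equations restricted to $\cE$ therefore give \eqref{eq:approx} with $\zeta=C\xi$. So \eqref{eq:nu} applies again.

\emph{The true case.} Let $\cF$ be the event that all $c+2$ servers are stuck. On $\cF$ the total completion rate is at most $3/T$. The flow into $\cF$ is at least
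\[
\frac{\xi}{2T}\Bigl(\frac{q\theta}{4}-4\xi q\Bigr)\ge\frac{q\xi\theta}{16T}.
\]
Thus $\Pi_W\ge\P(\cF)\ge\kappa$ and $\E W\ge\kappa T/3=2^n$.

\emph{The false case.} Jobs find servers $0,\ldots,c$ busy at rate at most $2\theta\de q+Cq^2\le3\theta\de q$. If all servers are busy, then either $\cE'$ holds or server $c+1$ is in an original phase. Hence
\[
\Pi_W\le6\xi\theta\de q+Cq^2\le7\xi\theta\de q\le2^{-n}\kappa .
\]
While a job waits and $\cE$ holds, server $c+1$ serves an earlier job in an original phase. Little's law, applied to the part of each waiting time spent in $\cE$, gives
\[
\E[Q;\cE]\le T\Pi_W+2\xi\,\E Q .
\]

To treat $\cE'$, give each job in advance a service time for use at server $0$. Feed all jobs, with these service times, to a single-server queue. By induction, each job starts service in our system no later than in that queue. The Pollaczek--Khinchine formula then yields $\E Q^2\le CqT_0^2$. By the Cauchy--Schwarz inequality and the choice of $q$,
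\[
\E[Q;\cE']\le Cq^{3/2}T_0\le\xi\theta\de qT .
\]
Since $Q=0$ outside $\cE\cup\cE'$, we obtain $\E W=\E Q\le16\xi\theta\de qT\le2^{n+12}\de\le2^{-n}$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\begin{theorem}\label{th:space}
For ordered entry with hyperexponential servers, $\E W$, $\Pi_W$ and $B$ can be computed to within $2^{-n}$ in space polynomial in $n$ and the length of the instance.
\end{theorem}

\begin{proof}
Let $\pi$ and $\mathcal G$ be the equilibrium distribution and generator of the queue. Let $\pi_J$ and $\mathcal G_J$ be those of the system with $J$ waiting places. Let $f$ be either $Q$ or the indicator that all servers are busy, and let $g$ be the expected integral of $f-\pi f$ until the unrestricted system is empty. Then $\mathcal Gg=\pi f-f$, and $|g|\le Ce^{\alpha Q}$ by Lemma~\ref{lem:erg}. The two generators differ only at $Q=J$, so
\[
|\pi_Jf-\pi f|=|\pi_J(\mathcal G_J-\mathcal G)g|\le Ce^{\alpha J}\pi_J(Q=J)\le Ce^{-\alpha J}.
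\]
It suffices to take a $J$ of polynomial bit length.

The truncated chain, like the loss system, has at most exponentially many states, and each entry of its generator is computable in polynomial time. By Cramer's rule its equilibrium expectations are ratios of integer determinants. These can be evaluated in space polylogarithmic in the size of the matrix \cite{Berk,Bor}, with entries recomputed when needed. This is polynomial space.
\end{proof}

Combining Theorems~\ref{th:main}, \ref{th:fsf} and \ref{th:space} gives the classification.

\begin{corollary}
For stable instances of Example~\ref{ex:two}, and for those of Example~\ref{ex:three}, distinguishing $\E W\ge2^n$ from $\E W\le2^{-n}$, with $n\ge1$ given in unary, is PSPACE-complete.
\end{corollary}

We finally show that the second phase is needed for hardness. The formulas in the next proof are classical. Expanded directly, they call for exponentially many function values, which we avoid by interpolation.

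\begin{theorem}
For ordered entry with exponential servers, $\E W$, $\Pi_W$ and $B$ can be computed to within $2^{-n}$ in time polynomial in $n$ and the length of the instance.
\end{theorem}

\begin{proof}
The overflow from the first $j$ servers is a renewal process. The Laplace transform $\varphi_j$ of its intervals satisfies Palm's recursion \cite{Palm,Cooper}:
\[
\varphi_0(s)=\frac1{1+s},\qquad
\varphi_j(s)=\frac{\varphi_{j-1}(s+\mu_j)}{1-\varphi_{j-1}(s)+\varphi_{j-1}(s+\mu_j)},\qquad
B=\prod_{j=1}^c\varphi_{j-1}(\mu_j).
\]
The queue observed only while $Q=0$ is the loss system. With $\rho=1/\sum_j\mu_j$, this gives $\Pi_W=B/(1-\rho+\rho B)$ and $\E W=\rho\Pi_W/(1-\rho)$. Since $1-\rho\ge1/C$, it suffices to compute $B$.

Let $a_l=(5/4)^l\min_j\mu_j$, and let $l_0$ be the least $l\ge1$ with $a_l\ge\max_j\mu_j$. We approximate $\varphi_j$ on $[a_0,a_{l_0+4(c-j)}]$ by interpolating at $k$ Chebyshev nodes in each interval $[a_l,a_{l+1}]$. The node values come from the recursion and the approximation to $\varphi_{j-1}$, whose domain is large enough because $(5/4)^4>2$.

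The Laplace transform of a probability distribution satisfies $|\varphi^{(k)}(s)|/k!\le s^{-k}$. Interpolation of exact values therefore has error at most $4^{-k}$. Errors in the node values grow by at most the Lebesgue constant, which is $O(\log k)$. The denominator in the recursion is at least $1-\varphi_0(a_0)\ge1/C$. Working with polynomially many bits, we find that the uniform errors satisfy
\[
\mathrm{err}_j\le Ck\,(\mathrm{err}_{j-1}+4^{-k})
\]
as long as they are below $1/C$. Hence all errors are at most $(Ck)^{c+1}4^{-k}$, and a polynomially large $k$ suffices.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the worst-case complexity of the ordered-entry queue with Poisson arrivals and heterogeneous hyperexponential servers, for parameters written in binary. With one phase per server, the mean waiting time can be computed in polynomial time. With two phases, telling an exponentially small mean waiting time from an exponentially large one is PSPACE-complete. Separation of variables solves the inner equations of this model one product form at a time. The boundary equations that combine the product forms can encode any polynomial-space computation.

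Three questions remain. The first is whether two phases suffice for hardness under fastest-server-first. The second concerns the queue with random choice among idle servers, to which our construction does not apply. The third is the complexity of approximation when all rates are within a polynomial factor of each other, since our proof relies on a long hierarchy of time scales.

\end{document}
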